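# SHARP STATE REGULARITY AND OPTIMALITY CONDITIONS FOR ELLIPTIC OPTIMAL CONTROL WITH GRADIENT CONSTRAINTS ON POLYHEDRAL DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of the Poisson equation with a pointwise bound on the gradient of the state. The domain is a bounded polyhedron in $\mathbb R^n$, $n\ge2$, which need be neither convex nor Lipschitz. For controls in $L^p$ with $p>n$, every feasible state has a Hölder continuous gradient, whatever the angles of the domain. We determine thresholds for the $W^{2,t}$ and $C^{1,\beta}$ regularity of the state. They are sharp for optimal states if $p$ is large enough and the control bounds admit both signs. In two dimensions, and in three dimensions without crack fronts, they are explicit functions of the dihedral angles alone.

For $p>n$ and under a Slater condition, we deduce necessary and sufficient optimality conditions without excluding any angle. Finally, we obtain fractional Sobolev regularity of the control on domains with edges, both for finite control bounds of opposite sign and for unconstrained controls in $L^p$, $p>n$.

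**Key words.** optimization with PDEs, gradient constraints, polyhedral domains, edge and vertex singularities, optimality conditions

**AMS subject classifications.** 49J20, 49K20, 49N60, 35J25

## 1. Introduction

Pointwise bounds on the gradient of the state are used to limit stresses or heat fluxes. Multipliers for such bounds are usually obtained in a setting where the gradient is continuous. On a nonconvex polyhedron, however, even smooth controls can produce unbounded gradients.

On smooth domains, optimality conditions are due to Casas and Fernández [2], and discretizations are analyzed in [4, 14]. The work closest to ours is that of Wollner [16], continued for polygons in [15]. He observed that the constraint itself removes the leading singularities of the state. For $n=2,3$ he concluded that the optimal state lies in $W^{2,t}(\Omega)$ for some $t>2$ [16, Theorem 2.1]. His optimality conditions require $t>n$, which for $n=3$ excludes the edge angles

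$$\omega\in[\tfrac34\pi,\pi)\cup[\tfrac32\pi,2\pi),\tag{1.1}$$

see the proof of [16, Corollary 2.4] and [16, Remark 3.2]. Thus the L-shaped prism and the Fichera corner are not covered. His regularity result for the control excludes edges and control bounds. We find the optimal range of $t$, close the gap (1.1), and treat all dimensions.

The classical regularity theory on polyhedra imposes separate spectral conditions at edges and vertices [3, 9, 13]. In arbitrary dimension, $C^{1,\delta}$ regularity of harmonic functions on convex polytopes is shown in [1]. Edelen and Li [6] prove $C^{2,\alpha}$ regularity for the Neumann problem with non-obtuse angles, and Khandelwal and Li [11] prove $W^{2,p}$ solvability on Lipschitz polyhedra for $p$ near $1$. These results do not describe the Lipschitz solutions on a nonconvex polyhedron.

We borrow several tools. Our starting point is Grisvard's identity $\|D^2u\|=\|\Delta u\|$, see [8, Section 4.3] and [10]. Bochner's argument on a cone and the passage from a spectral gap to decay estimates are familiar from convex domains, see [1, 6]. Whitney coverings relative to the edges are also used in [11]. To eliminate the vertices we adapt the method by which Dong [5] bounded vanishing orders of eigenfunctions on closed surfaces.

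A *polyhedral domain* is a bounded connected open set $\Omega\subset\mathbb R^n$, $n\ge2$, whose boundary is a finite union of closed $(n-1)$-simplices. Cracks are allowed. We write $\|\cdot\|$ for the $L^2$ norm, and $u_q\in H^1_0(\Omega)$ for the weak solution of $-\Delta u=q$. The problem is

$$\begin{aligned}&\min_{q\in L^r(\Omega)}\ \hat J(q)=\frac12\|u_q-u^d\|^2+\frac\alpha r\|q\|_{L^r}^r\\ &\text{subject to}\quad|\nabla u_q|^2\le\psi,\quad a\le q\le b\quad\text{a.e. in }\Omega.\end{aligned}\tag{1.2}$$

Here $u^d\in L^2(\Omega)$, $2\le r<\infty$, $\alpha,\psi>0$ and $-\infty\le a<b\le\infty$. Let $Q^{\rm ad}=\{q\in L^r(\Omega):a\le q\le b\}$. If $a$ and $b$ are both finite, $p$ denotes any number in $[r,\infty)$. Otherwise $p=r$. In either case $Q^{\rm ad}\subset L^p(\Omega)$.

Section 2 contains the existence theorem with the sharp regularity of the state. The optimality conditions follow in Section 3, and the control is studied in Section 4.

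## 2. Existence

We first fix notation. Triangulate $\overline\Omega$ so that $\partial\Omega$ is a subcomplex, and call the open $n$-simplices *cells*. Let $\hat\Omega$ be the compact space obtained by gluing the closed cells along those common $(n-1)$-faces which are not contained in $\partial\Omega$. The space $C^{1,\beta}(\hat\Omega)$ consists of the functions in $C^1(\Omega)$ that are $C^{1,\beta}$ up to the boundary of each cell. Their gradients are continuous on $\hat\Omega$. For a Lipschitz domain, $\hat\Omega=\overline\Omega$ and this is the usual Hölder space.

For $0\le j<n$ let $\Sigma_j$ be the $j$-skeleton of $\partial\Omega$, and put $\Sigma_{-1}=\emptyset$, $\Sigma_n=\overline\Omega$. Near $y\in\Sigma_j\setminus\Sigma_{j-1}$, the domain is a finite disjoint union of connected open polyhedral cones with apex $y$, the *model cones* at $y$. Each is congruent to a product $K'\times\mathbb R^j$, and only finitely many shapes occur. For $j=n-2$, $K'$ is a plane sector. Its opening $\omega\in(0,2\pi]$ is a *dihedral angle* of $\Omega$, and $\omega=2\pi$ is a crack front.

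Let $K\subset\mathbb R^n$ be a connected open polyhedral cone with apex $0$, and put $K_R=K\cap B_R$. Let $w$ be a Dirichlet eigenfunction of $K\cap S^{n-1}$ with eigenvalue $\lambda(\lambda+n-2)$, $\lambda\ge0$. We call $h(\rho\theta)=\rho^\lambda w(\theta)$ a *regular harmonic of degree $\lambda$* if $h\in H^2(K_1)$. Set

$$\beta(K)=\min\big(\{1\}\cup\{\lambda-1:\ \lambda>1\text{ is the degree of a regular harmonic}\}\big).$$

This number is positive because the spectrum is discrete. Let $\beta_j$ be the least $\beta(K)$ among the model cones at points of $\Sigma_j\setminus\Sigma_{j-1}$. Then $\beta_{n-1}=\beta_n=1$, and we define

$$\beta_*=\min_{0\le j\le n-2}\beta_j\in(0,1],\qquad t_*=\min_{0\le j\le n-2}\frac{n-j}{1-\beta_j}\in(2,\infty].$$

To an angle we assign the following numbers, which satisfy $t(\omega)=2/(1-\beta(\omega))$.

| $\omega$ | $(0,\frac\pi2]\cup\{\pi\}$ | $(\frac\pi2,\pi)$ | $(\pi,2\pi)$ | $2\pi$ |
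|---|---|---|---|---|
| $\beta(\omega)$ | $1$ | $\frac\pi\omega-1$ | $\frac{2\pi}\omega-1$ | $\frac12$ |
| $t(\omega)$ | $\infty$ | $\frac{2\omega}{2\omega-\pi}$ | $\frac{\omega}{\omega-\pi}$ | $4$ |

**THEOREM 2.1.** *Let $\Omega\subset\mathbb R^n$ be a polyhedral domain and let (1.2) have a feasible control. Then (1.2) has a unique solution $\bar q$, and the following holds for $\bar u=u_{\bar q}$.*

*(i) If $2\le t\le p$ and $t<t_*$, then $\|\bar u\|_{W^{2,t}(\Omega)}\le C(\Omega,t)\|\bar q\|_{L^t}$.*

*(ii) If $0<\beta\le1-n/p$ and $\beta<\beta_*$, then $\|\bar u\|_{C^{1,\beta}(\hat\Omega)}\le C(\Omega,p,\beta)\|\bar q\|_{L^p}$.*

*(iii) Let $n=2$, or let $n=3$ and no dihedral angle be $2\pi$. Then, with $\omega$ running over the dihedral angles,*

$$\beta_*=\min_\omega\beta(\omega),\qquad t_*=\min_\omega t(\omega).$$

*(iv) Let $a<0<b$. If $p>t_*$, there is $u^d\in C_c^\infty(\Omega)$ for which $\bar u\notin W^{2,t_*}(\Omega)$. If $1-n/p>\beta_*$, there is $u^d\in C_c^\infty(\Omega)$ for which $\bar u\notin C^{1,\beta}(\hat\Omega)$ for every $\beta>\beta_*$.*

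*The estimates (i) and (ii) hold for every feasible control and its state.*

The proof needs five lemmas. In these we rescale so that $\operatorname{diam}\Omega\le1$. We write $d_j=\operatorname{dist}(\cdot,\Sigma_j)$, $d_{-1}=2$ and $d=d_{n-2}$. Note that Rellich's theorem holds on $\Omega$, since it holds on each cell.

**LEMMA 2.2.** *Let $u\in H^1_0(\Omega)$ and $\Delta u\in L^2(\Omega)$. If $\nabla u$ is bounded, then $u\in H^2(\Omega)$. If $u\in H^2(\Omega)$, then for every Lipschitz function $\zeta$ on $\mathbb R^n$*

$$\int_\Omega\zeta\,(|D^2u|^2-|\Delta u|^2)=\int_\Omega\nabla\zeta\cdot(\Delta u\,\nabla u-D^2u\,\nabla u).\tag{2.1}$$

*In particular $\|D^2u\|=\|\Delta u\|$.*

*Proof.* Suppose first that $\zeta$ vanishes near $\Sigma_{n-2}$. Then (2.1) holds without any global assumption on $D^2u$. Indeed, a partition of unity reduces it to interior balls and to half balls on a face. In a half ball we extend $u$ oddly and $\zeta$ evenly, which makes both integrands even. In a full ball $u\in H^2_{\rm loc}$, and (2.1) follows by mollification and integration by parts.

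Let $\zeta_m=\min(1,(m+1-\log\log(1/d))_+)$ where $d<1/e$, and $\zeta_m=1$ elsewhere. Then $|\nabla\zeta_m|\le1/(d|\log d|)$, and the support of $\nabla\zeta_m$ shrinks to $\Sigma_{n-2}$. This skeleton lies in finitely many planes of codimension two. Hence $|\nabla u|/(d\log d)$ is square integrable on $\{d<1/e\}$ if $\nabla u$ is bounded. The same is true if $u\in H^2(\Omega)$. To see this, extend $\nabla u$ from each cell to $H^1(\mathbb R^n)$ and apply Leray's inequality

$$\int_{|x|<1/e}\frac{v^2}{|x|^2\log^2|x|}\le C\|v\|^2_{H^1(\mathbb R^2)}$$

transversally to each plane. In both cases $\epsilon_m=\||\nabla\zeta_m||\nabla u|\|\to0$.

Taking $\zeta=\zeta_m^2$ gives $\|\zeta_mD^2u\|^2\le\|\Delta u\|^2+C\epsilon_m\|\zeta_mD^2u\|$, which proves the first assertion. The second follows by using $\zeta\zeta_m$ in (2.1) and letting $m\to\infty$. □

For a cone $K$, let $X(K)$ be the closed subspace of those $u\in H^2(K_1)$ with $\eta u\in H^1_0(K)$ for all $\eta\in C_c^\infty(B_1)$. The intersection of $K$ with a cube centered at $0$ is a polyhedral domain, so Lemma 2.2 applies to $\eta u$. Together with the usual Caccioppoli inequality, this gives

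$$\|D^2u\|_{K_{R/2}}+R^{-1}\|\nabla u\|_{K_{R/2}}\le C\big(\|\Delta u\|_{K_R}+R^{-2}\|u\|_{K_R}\big)\tag{2.2}$$

for $u\in X(K)$ and $R\le1$.

**LEMMA 2.3.** *Let $K\subset\mathbb R^n$ be a connected open polyhedral cone.*

*(a) Regular harmonics of degree $\lambda\le1$ are affine.*

*(b) If $K=K'\times\mathbb R^j$ with $j\le n-2$, regular harmonics of degree $\lambda\in(1,2)$ do not depend on the last $j$ variables. Hence $\beta(K)=\beta(K')$. If $K'$ is a sector of opening $\omega$, this number is $\beta(\omega)$.*

*(c) For each harmonic $u\in X(K)$ there is an affine $\ell\in X(K)$ such that*

$$\|u-\ell\|_{K_R}\le R^{n/2+1+\beta(K)}\|u\|_{K_1}\qquad(0<R\le1).$$

*Proof.* (a) Use (2.1) with a radial nonincreasing cutoff $\zeta$. Since $D^2h\,x=(\lambda-1)\nabla h$,

$$\int_K\zeta|D^2h|^2=(\lambda-1)\int_K|\zeta'|\,\frac{|\nabla h|^2}{|x|}\le0.$$

(b) By (2.2), the difference quotients of $h$ in a direction of $\mathbb R^j$ are bounded in $X(K)$. The corresponding derivative is therefore zero or a regular harmonic of degree $\lambda-1\in(0,1)$. By (a) it is zero. In a sector the homogeneous harmonic functions are $\rho^{k\pi/\omega}\sin(k\pi\vartheta/\omega)$, $k\ge1$. All those of degree greater than one are regular, which gives the table.

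(c) Expand $u$ in the eigenfunctions of $K\cap S^{n-1}$. The coefficients solve Euler's equation and have finite energy. Hence $u=\sum h_i$, where the $h_i$ are homogeneous harmonic functions of degrees $0\le\lambda_1<\lambda_2<\dots$, orthogonal in each $L^2(K_R)$.

As $\epsilon\to0$, the functions $\epsilon^{-\lambda_1}u(\epsilon\,\cdot)$ tend to $h_1$ in $L^2(K_2)$. By (2.2) they are bounded in $H^2(K_1)$, so $h_1$ is regular. Repeating this with $u-h_1$, and so on, shows that every $h_i$ is regular.

Let $\ell$ be the sum of the terms of degree at most one. It is affine by (a). The other terms have degree at least $1+\beta(K)$, and orthogonality gives the estimate. □

The next lemma says that, for regular harmonics, a vertex is never worse than the edges meeting there.

**LEMMA 2.4.** *Let $K\subsetneq\mathbb R^3$ be a connected open polyhedral cone with no dihedral angle equal to $2\pi$. Then $\beta(K)\ge\min_\omega\beta(\omega)$, where $\omega$ runs over the dihedral angles of $K$.*

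*Proof.* Put $G=K\cap S^2$, and form $\hat G$ from a geodesic triangulation in the same way as $\hat\Omega$. Then $\hat G$ is a compact connected surface of curvature one with nonempty piecewise geodesic boundary. Denote its area by $A$ and its Euler characteristic by $\chi\le1$. Let $\omega_1,\dots,\omega_N\in(0,2\pi)\setminus\{\pi\}$ be its corner angles.

If $N=0$, then $K$ is a half space and $\beta(K)=1$. So let $N\ge1$, $\Theta=\sum\omega_i$ and $\beta=\min\beta(\omega_i)$. Suppose that $h$ is a regular harmonic of degree $1+\gamma$ with $0<\gamma<\beta$. Let $E$ be the restriction of $|\nabla h|^2$ to $G$.

*Step 1. Where $E>0$,*

$$\Delta_{S^2}\log E\ge-\gamma(2+\gamma).\tag{2.3}$$

Let $x\in G$ and $H=D^2h(x)$. Then $Hx=\gamma\nabla h$ and $\operatorname{tr}H=0$. The Cayley–Hamilton theorem gives $H^3=\frac12|H|^2H+(\det H)\,\mathrm{Id}$, where $|H|$ is the Frobenius norm. Therefore

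$$\Delta\log|\nabla h|^2=\gamma^2\,\frac{2|H|^2|Hx|^2-4|H^2x|^2}{|Hx|^4}=-\gamma^2\,\frac{4(x\cdot Hx)\det H}{|Hx|^4}.$$

Choose orthonormal coordinates with $x=e_1$ and $H_{13}=0$. Then $\det H=-H_{33}|Hx|^2-H_{11}(H_{33}^2+H_{23}^2)$, and so

$$|Hx|^4-4H_{11}\det H=\big(|Hx|^2+2H_{11}H_{33}\big)^2+4H_{11}^2H_{23}^2\ge0.$$

Thus $\Delta\log|\nabla h|^2\ge-\gamma^2$. By homogeneity the left side equals $2\gamma+\Delta_{S^2}\log E$, which proves (2.3).

*Step 2. We have*

$$2\beta\Theta\le\gamma(2+\gamma)A.\tag{2.4}$$

Use geodesic polar coordinates $(\rho,\vartheta)$ at each corner. Near the corresponding edge, $h$ is harmonic on a wedge of opening $\omega_i\notin\{\pi,2\pi\}$. An affine function vanishing on both faces of this wedge is zero. Hence Lemma 2.3(b,c) bounds the $L^2$ norm of $h$ on the part of the wedge within distance $2\rho$ of the corner by $C\rho^{5/2+\beta}$. Gradient estimates, with odd reflection at the faces, give

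$$E(\rho,\vartheta)\le C\rho^{2\beta}.\tag{2.5}$$

Reflection also shows that $E$ is analytic up to the sides of $\hat G$ and has zero normal derivative there.

For $\epsilon>0$ the function $v=\log(E+\epsilon)$ satisfies $\Delta_{S^2}v\ge-\gamma(2+\gamma)$ throughout $G$. Indeed, $\Delta_{S^2}v\ge\frac E{E+\epsilon}\Delta_{S^2}\log E$ where $E>0$, and zeros of $E$ are minima of $v$. Put

$$m_\epsilon(\rho)=\sum_{i=1}^N\int_0^{\omega_i}\log(E+\epsilon)\,d\vartheta .$$

Green's formula outside the $\rho$-neighborhoods of the corners yields $m_\epsilon'(\rho)\sin\rho\le\gamma(2+\gamma)A$.

Fix a small $\rho_0$ such that $E$ vanishes identically on none of the $N$ arcs $\rho=\rho_0$. By analyticity this is possible, and then $m_0(\rho_0)>-\infty$. Integrating from $\rho$ to $\rho_0$, letting $\epsilon\to0$ and using (2.5), we obtain

$$2\beta\Theta\log(1/\rho)-C\le m_0(\rho_0)-m_0(\rho)\le\gamma(2+\gamma)A\log(1/\rho)+C.$$

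The limit $\rho\to0$ gives (2.4).

*Step 3. Counting the corners.* Since $\gamma<\beta$, (2.4) implies $2\Theta<(2+\beta)A$. The table shows that $(1+\beta)\omega_i\le2\pi$ for every $i$. By the Gauss–Bonnet theorem,

$$(N-2\chi)\pi=\Theta-A<\frac{\beta\,\Theta}{2+\beta}\le\frac{2\pi N\beta}{(1+\beta)(2+\beta)}\le\frac{\pi N}3.$$

The last inequality is equivalent to $(1-\beta)(2-\beta)\ge0$. Hence $N<3\chi$, so $\hat G$ is a disc with one or two corners.

Let $P,P'\in S^2$ be their positions, with $P'=P$ if $N=1$. If $P'\ne\pm P$, both sides lie on the great circle through $P$ and $P'$. This forces $\omega_1\in\{\pi,2\pi\}$, which is excluded. So $P'=\pm P$, and $\partial G$ consists of half great circles from $P$ to $-P$. Then $K$ is a wedge, and $\gamma<\beta$ contradicts Lemma 2.3(b). □

We return to $\Omega$. For $u\in H^2(\Omega)\cap H^1_0(\Omega)$, with $f=-\Delta u$ extended by zero, put

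$$e(x,R)=R^{-n/2}\|D^2u\|_{\Omega\cap B_R(x)},\qquad F(x,R)=R^{-n/2}\|f\|_{B_R(x)}.$$

**LEMMA 2.5.** *Fix numbers $s_j>1-\beta_j$, $0\le j\le n$. For $x\in\Omega$ let $s(x,\tau)=s_j$ when $d_j(x)<\tau\le d_{j-1}(x)$, and set*

$$P_x(\rho,R)=\exp\int_\rho^Rs(x,\tau)\frac{d\tau}\tau .$$

*Then for all $u\in H^2(\Omega)\cap H^1_0(\Omega)$, $x\in\Omega$ and $0<\rho\le1$,*

$$e(x,\rho)\le C\int_\rho^2P_x(\rho,R)\,F(x,R)\,\frac{dR}R.\tag{2.6}$$

*Proof. Step 1. Cones.* Let $K$ be a model cone and $s>1-\beta(K)$. For $u\in X(K)$ define $e(R)$ and $F(R)$ as above on $K_R$. We claim that for some $\theta\in(0,\frac12]$ and some $C$,

$$e(\theta)\le\theta^{-s}e(1)+CF(1).\tag{2.7}$$

Suppose that for a given $\theta$ no $C$ works. Then there are $u_m\in X(K)$ with $e_m(1)=1$, $F_m(1)\to0$ and $e_m(\theta)\ge\theta^{-s}$. By Rellich's theorem and the connectedness of $K_1$, the seminorm $\|D^2u\|_{K_1}$ is an equivalent norm on $X(K)$ modulo its affine elements. We may thus assume $\|u_m\|_{H^2(K_1)}\le C(K)$.

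A subsequence converges in $L^2(K_1)$ to a harmonic $u\in X(K)$, and by (2.2) it converges in $H^2(K_{1/2})$. Lemma 2.3(c) and (2.2) now give $\theta^{-s}\le C(K)\theta^{\beta(K)-1}$. This is false for small $\theta$, which proves (2.7).

We iterate (2.7) on the radii $R_i=\theta^iR/2$ and use $F(R_i)\le C\int_{R_i}^{2R_i}F\,d\tau/\tau$. The result is

$$e(\rho)\le C\Big(\frac R\rho\Big)^se(R)+C\int_\rho^R\Big(\frac\tau\rho\Big)^sF(\tau)\frac{d\tau}\tau\qquad(0<\rho\le R\le1).\tag{2.8}$$

*Step 2. Moving the center.* There is $c\in(0,1]$ such that, for each $y\in\Sigma_j\setminus\Sigma_{j-1}$, the domain agrees with the union of its model cones in the ball of radius $c\,d_{j-1}(y)$ about $y$. For $j=n$ this is clear. For $j<n$, the barycentric coordinates of $y$ in its $j$-simplex $\sigma$ are bounded below by a multiple of $d_{j-1}(y)$. They extend to Lipschitz hat functions on $\overline\Omega$, and on any simplex not containing $\sigma$ one of them vanishes. So such simplices miss the ball.

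We claim that (2.8) holds for $e(x,\cdot)$ and $F(x,\cdot)$, with $s=s_j$, whenever $d_j(x)\le\rho\le R\le d_{j-1}(x)$. This is trivial if $R\le4\rho/c$. Otherwise let $y\in\Sigma_j$ be nearest to $x$. Then $|x-y|\le\rho$ and $d_{j-1}(y)\ge R/2$. Apply (2.8) to each model cone at $y$, between the radii $2\rho$ and $cR/2$. The claim follows from $B_\rho(x)\subset B_{2\rho}(y)$ and $B_\tau(y)\subset B_{2\tau}(x)$ for $\tau\ge\rho$.

Finally, chain these at most $n+1$ estimates from $\rho$ to $2$. The remaining term $P_x(\rho,2)e(x,2)$ is bounded by the right side of (2.6), because Lemma 2.2 gives $e(x,2)=F(x,2)\le F(x,R)$ for $1\le R\le2$. □

We shall use a Whitney covering of $\overline\Omega\setminus\Sigma_{n-2}$ by balls $B_i$ of radius $R_i$ with the following properties.

- The balls $8B_i$ have bounded overlap.
- On $8B_i$ we have $16R_i\le d\le CR_i$.
- Each $8B_i$ either lies in $\Omega$, or is centered on a face and meets $\Omega$ in one or two half balls.

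To construct it, fix a small $\kappa$ and apply Vitali's lemma to the balls $B_{\kappa d(x)/5}(x)$. For a selected center $x$ take $B_{\kappa d(x)}(x)$ if $d_{n-1}(x)\ge8\kappa d(x)$. Otherwise take the ball of radius $9\kappa d(x)$ about a nearest boundary point.

**LEMMA 2.6.** *Let $u\in H^2(\Omega)\cap H^1_0(\Omega)$ and $f=-\Delta u\in L^t(\Omega)$ with $2\le t<\infty$.*

*(a) If $0<\beta\le1-n/t$ and $\beta<\beta_*$, then $\|u\|_{C^{1,\beta}(\hat\Omega)}\le C\|f\|_{L^t}$.*

*(b) If $t<t_*$, then $\|u\|_{W^{2,t}(\Omega)}\le C\|f\|_{L^t}$.*

*Proof.* (a) Take all $s_j$ equal to one number in $(1-\beta_*,1-\beta)$. Since $F(x,R)\le CR^{\beta-1}\|f\|_{L^t}$, (2.6) gives $e(x,\rho)\le C\rho^{\beta-1}\|f\|_{L^t}$. The Morrey–Campanato lemma yields the estimate on each cell, and $u\in C^1(\Omega)$ by interior regularity.

(b) By Lemma 2.2 we may assume $t>2$, and it suffices to bound $D^2u$. On each Whitney ball we reflect if necessary, subtract an affine function, and apply the interior estimate [7, Theorem 9.11]. Since $8B_i\subset B_{d(x)}(x)$ for $x\in B_i$, summation gives

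$$\|D^2u\|_{L^t}^t\le C\|f\|_{L^t}^t+C\int_\Omega e(x,d(x))^t\,dx.\tag{2.9}$$

As $t<t_*$, there is $\epsilon>0$ such that $s_j=(n-j-2\epsilon)/t>1-\beta_j$ for all $j\le n-2$. With these exponents, and for $d=d(x)\le R\le2$,

$$P_x(d,R)^t=\Big(\frac Rd\Big)^{2-2\epsilon}\ \prod_{j=0}^{n-3}\max\Big(1,\frac R{d_j}\Big).$$

Let $m_R(x)=(R/d)^\epsilon P_x(d,R)^t$ for $x\in\Omega$ with $d(x)\le R$, and let $m_R=0$ elsewhere. By (2.6) and Hölder's inequality,

$$e(x,d(x))^t\le C\int_0^2m_R(x)F(x,R)^t\,\frac{dR}R.\tag{2.10}$$

Next we show that for all $y\in\mathbb R^n$

$$\int_{B_R(y)}m_R\le CR^n.\tag{2.11}$$

Let $R=\delta_{-1}\ge\delta_0\ge\dots\ge\delta_{n-2}>0$. Consider the set of $x\in B_R(y)$ with $\min(d_j(x),R)\le\delta_j$ for all $0\le j\le n-2$. Since $\Sigma_j$ lies in finitely many $j$-planes, the part of this set in any ball of radius $\delta_{j-1}$ can be covered by $C(\delta_{j-1}/\delta_j)^j$ balls of radius $\delta_j$. Its measure is therefore at most

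$$C\,\delta_{n-2}^n\prod_{j=0}^{n-2}\Big(\frac{\delta_{j-1}}{\delta_j}\Big)^j=C\,\delta_0\cdots\delta_{n-3}\,\delta_{n-2}^2.$$

We sum over $\delta_j=2^{-l_j}R$ with $0\le l_0\le\dots\le l_{n-2}=l$. This bounds the integral in (2.11) by $CR^n\sum_l(l+1)^{n-2}2^{-\epsilon l}$, as required.

Let $M$ be the Hardy–Littlewood maximal operator. Then $F(x,R)^2\le CM(f^2)(y)$ for every $y\in B_R(x)$. Moreover $|B_R(x)\cap\{d<\kappa R\}|\le C\kappa^2R^n$. So if $\kappa$ is small and $d(x)\le R$, at least half of $B_R(x)$ lies in $S_R=\{\kappa R\le d\le2R\}$. Averaging over $y\in B_R(x)\cap S_R$ and using (2.11), we get

$$\int_\Omega m_R(x)F(x,R)^t\,dx\le C\int_{S_R}M(f^2)^{t/2}\,dy.$$

For each $y$ we have $\int_0^2 1_{S_R}(y)\,dR/R\le\log(2/\kappa)$. The assertion now follows from (2.9), (2.10) and the maximal theorem in $L^{t/2}(\mathbb R^n)$. □

*Proof of Theorem 2.1.* The feasible set is convex and closed in $L^r(\Omega)$, and $\hat J$ is continuous, coercive and strictly convex. Hence there is a unique solution. Every feasible state lies in $H^2(\Omega)$ by Lemma 2.2, so Lemma 2.6 gives (i) and (ii).

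Lemma 2.3(b) shows $\beta_{n-2}=\min_\omega\beta(\omega)$. For $n=3$ without crack fronts, Lemma 2.4 shows $\beta_0\ge\beta_1$. This proves (iii).

For (iv), choose $j$ and a model cone $K=K'\times\mathbb R^j$ realizing $t_*$ or $\beta_*$, respectively, and move its apex to the origin. Put $k=n-j$ and $\lambda=1+\beta(K)\in(1,2)$. In both cases the hypothesis on $p$ implies

$$\delta:=2-\lambda-k/p>0.$$

By Lemma 2.3(b), $K$ carries a regular harmonic $h=\rho^\lambda w(\theta)$, where $x=(\rho\theta,x'')$ with $\theta\in K'\cap S^{k-1}$.

*Step 1. A singular coefficient.* Take $\phi\in C_c^\infty(\mathbb R^j)$ with integral one and support near $0$. It is omitted if $j=0$. For feasible $q$ and small $\rho$ put

$$U(\rho)=\iint u_q(\rho\theta,x'')\,w(\theta)\phi(x'')\,d\theta\,dx'',\qquad V=\rho^{-\lambda}U.$$

The state equation gives

$$U''+\frac{k-1}\rho U'-\frac{\lambda(\lambda+k-2)}{\rho^2}U=g,\qquad\text{that is,}\qquad(\rho^{2\lambda+k-1}V')'=\rho^{\lambda+k-1}g,\tag{2.12}$$

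where $g=-\iint(q\phi+u_q\Delta\phi)w$. The zero extension of $u_q$ has Lipschitz constant at most $\sqrt\psi$. Hence $|U|\le C\rho$ and $|U'|\le C$, and the norm of $g$ in $L^p(\rho^{k-1}d\rho)$ is at most $C(1+\|q\|_{L^p})$. Integrating (2.12) from $0$ and using Hölder's inequality, we find

$$|V'(\rho)|\le C(1+\|q\|_{L^p})\,\rho^{\delta-1}.$$

So $c(q)=\lim_{\rho\to0}V(\rho)$ exists, uniformly on $L^p$-bounded sets of feasible controls. For feasible states, $L^2$ convergence implies uniform convergence. Consequently $c(q_m)\to c(q)$ whenever these controls are feasible and bounded in $L^p$, and $u_{q_m}\to u_q$ in $L^2$.

If $c=c(q)\ne0$, then

$$U'=(\lambda c+o(1))\rho^{\lambda-1},\qquad U''=g+(\lambda(\lambda-1)c+o(1))\rho^{\lambda-2}.$$

The first relation excludes $u_q\in C^{1,\beta}(\hat\Omega)$ for $\beta>\lambda-1$. The second shows that $U''\notin L^t(\rho^{k-1}d\rho)$ for $t=k/(2-\lambda)<p$, which excludes $u_q\in W^{2,t}(\Omega)$. It remains to find $u^d$ with $c(\bar q)\ne0$.

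*Step 2. A feasible control.* Let $\eta$ be a smooth cutoff with small support, equal to one near $0$. Extended by zero, $\eta h$ lies in $H^2(\Omega)\cap H^1_0(\Omega)$ and is harmonic near $0$. By (2.6) and the Morrey–Campanato lemma, $\nabla h$ is bounded near $0$. By homogeneity it is bounded on bounded sets, so $\Delta(\eta h)$ is bounded. Since $a<0<b$, the state $u_0=\epsilon\eta h$ is feasible for small $\epsilon>0$. Its control $q_0$ has $c(q_0)=\epsilon\int w^2\ne0$.

*Step 3. An optimal control.* Define a convex functional on $L^2(\Omega)$ by $\mathcal F(u)=\frac\alpha r\|\Delta u\|_{L^r}^r$ for feasible states and $\mathcal F=\infty$ otherwise. Let $u_m=u_{q_m}$ minimize $\mathcal F(u)+\frac m2\|u-u_0\|^2$. Comparison with $u_0$ shows that $u_m\to u_0$ in $L^2$ and that $q_m$ is bounded in $L^p$. Hence $c(q_m)\ne0$ for large $m$.

Since $m(u_0-u_m)\in\partial\mathcal F(u_m)$, the control $q_m$ solves (1.2) for $u^d=u_m+m(u_0-u_m)$. The map $u^d\mapsto\bar u$ is nonexpansive in $L^2$ by monotonicity of $\partial\mathcal F$, and $\|\bar q\|_{L^p}$ is locally bounded because $\hat J(\bar q)\le\hat J(0)$. Thus $\{u^d:c(\bar q)\ne0\}$ is a nonempty open subset of $L^2(\Omega)$. It therefore meets $C_c^\infty(\Omega)$. □

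**REMARK 2.1.** *For $n=3$ we have $t_*>3$ exactly when no dihedral angle lies in (1.1). By Theorem 2.1(iv), the restriction in [16, Corollary 2.4] is thus necessary for $W^{2,t}$ regularity with $t>3$. For the L-shaped prism and the Fichera corner, $t_*=3$ and $\beta_*=1/3$.*

**REMARK 2.2.** *In every dimension, $t_*=\min_\omega t(\omega)$ if this minimum is at most $3$. Without crack fronts, Lemmas 2.3(b) and 2.4 allow us to replace $3$ by $4$. In the remaining cases outside Theorem 2.1(iii) we have only the spectral description of $t_*$. The Hölder endpoint $\beta=\beta_*$ is not decided here.*

## 3. Optimality Conditions

In view of Remark 2.1, we do not use $W^{2,t}(\Omega)$ as the state space. For $n<t<\infty$ we set

$$W^t=\{u\in H^2(\Omega)\cap H^1_0(\Omega):\Delta u\in L^t(\Omega)\},\qquad I^t=\Delta W^t,$$

and give $W^t$ the norm $\|\Delta u\|_{L^t}$.

**LEMMA 3.1.** *The space $I^t$ is closed in $L^t(\Omega)$ and equals $\{q\in L^t(\Omega):\nabla u_q\in L^\infty\}$. The map $\nabla:W^t\to C(\hat\Omega)^n$ is continuous. If $t<t_*$, then $W^t=W^{2,t}(\Omega)\cap H^1_0(\Omega)$.*

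*Proof.* Closedness follows from $\|D^2u\|=\|\Delta u\|$. The other statements are contained in Lemmas 2.2 and 2.6. □

We can now extend [16, Theorem 3.3] to all polyhedral domains.

**THEOREM 3.2.** *Let $\Omega\subset\mathbb R^n$ be a polyhedral domain and $n<t\le p$. Assume that some $\hat q\in Q^{\rm ad}$ satisfies $\|\nabla u_{\hat q}\|_{L^\infty}^2<\psi$. A feasible control $\bar q$ with state $\bar u$ solves (1.2) if and only if there are a measure $\bar\mu\in C(\hat\Omega)^*$ and $\bar z\in L^{t'}(\Omega)$, $t'=t/(t-1)$, such that*

$$\begin{aligned}(-\Delta\varphi,\bar z)&=(\bar u-u^d,\varphi)+2\langle\bar\mu,\nabla\bar u\cdot\nabla\varphi\rangle&&\forall\varphi\in W^t,\\(\alpha|\bar q|^{r-2}\bar q+\bar z,\,q-\bar q)&\ge0&&\forall q\in Q^{\rm ad}\cap I^t,\\ \bar\mu\ge0,\qquad\langle\bar\mu,|\nabla\bar u|^2-\psi\rangle&=0.\end{aligned}\tag{3.1}$$

*Proof.* By Lemma 3.1, all feasible controls lie in $Q^{\rm ad}\cap I^t=Q^{\rm ad}\cap I^p$. The map $q\mapsto|\nabla u_q|^2-\psi$ from $I^p$ to $C(\hat\Omega)$ is convex and differentiable. It sends $\hat q$ into the interior of the negative cone.

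By the multiplier theorem for convex problems [12, Sections 8.3 and 8.4], $\bar q$ is optimal if and only if there is $\bar\mu$ satisfying the last line of (3.1) such that $\bar q$ minimizes

$$\hat J(q)+\langle\bar\mu,|\nabla u_q|^2-\psi\rangle\quad\text{over }Q^{\rm ad}\cap I^p.\tag{3.2}$$

For any $\bar\mu$, the right side of the first line of (3.1) is a bounded linear functional of $-\Delta\varphi\in I^t$. The Hahn–Banach theorem provides a solution $\bar z\in L^{t'}(\Omega)$. For every such $\bar z$, the second line of (3.1) is the first order condition of the convex problem (3.2). □

**REMARK 3.1.** *If $a\le0\le b$, one can take $\hat q=0$. If some dihedral angle $\omega$ exceeds $\pi$ and a nonzero feasible control exists, then $a<0<b$ holds automatically. Indeed, suppose that $q\ge0$, $q\ne0$ is feasible. Apply (2.12) on the wedge with $k=n$, $\lambda=\pi/\omega<1$ and $w>0$. Then $g\le0$, so $V$ is positive and nonincreasing. This contradicts $V=O(\rho^{1-\lambda})$. The case $q\le0$ is symmetric.*

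## 4. Regularity

The variational inequality in (3.1) contains the nonlocal condition $q\in I^t$. In the presence of reentrant edges this space has infinite codimension, which is the obstacle noted in [16, Remark 4.1]. We avoid describing its annihilator, and use only a pointwise formula with a harmonic correction.

**LEMMA 4.1.** *Let $p>n$ and $a<0<b$, and let $\bar q,\bar z$ be as in Theorem 3.2. There is a harmonic $\bar v\in L^1(\Omega)$, whose odd reflections across the open faces are harmonic, such that*

$$|\bar q|^{r-2}\bar q=T\big(-(\bar z+\bar v)/\alpha\big)\quad\text{a.e. in }\Omega.\tag{4.1}$$

*Here $T$ is the projection of $\mathbb R$ onto $[-|a|^{r-1},b^{r-1}]$.*

*Proof.* For $k\ge1$ let $\Phi_k(s)=\frac\alpha r|s|^r+k\operatorname{dist}(s,[a,b])^p$. By the choice of $p$, we have $\Phi_k(s)\ge c|s|^p-C$ uniformly in $k$. Let $q_k$ minimize $\int_\Omega(\Phi_k(q)+\bar zq)$ over $I^p$.

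Comparison with $\bar q$ shows that $q_k$ is bounded in $L^p$, and that every weak limit point minimizes $\frac\alpha r\|q\|_{L^r}^r+(\bar z,q)$ over $Q^{\rm ad}\cap I^p$. By (3.1) the unique minimizer is $\bar q$. Thus $q_k\rightharpoonup\bar q$.

The function $v_k=-\Phi_k'(q_k)-\bar z$ annihilates $I^p$. Consider a smooth function with small support that is odd with respect to a face. Its restriction to a half ball in $\Omega$, extended by zero, belongs to $W^p$. Hence $v_k$ and its odd reflections are harmonic.

With $\delta=\min(1,-a,b)$ we have $|\Phi_k'(s)|\le\alpha+s\Phi_k'(s)/\delta$. Moreover $(\Phi_k'(q_k),q_k)=-(\bar z,q_k)\le C$. So $v_k$ is bounded in $L^1(\Omega)$. A subsequence, together with its reflections, converges locally uniformly to a function $\bar v$ with the stated properties.

Finally $q_k=(\Phi_k')^{-1}(-\bar z-v_k)$. The monotone functions $(\Phi_k')^{-1}(s)$ converge locally uniformly to $\operatorname{sign}(s)|T(s/\alpha)|^{1/(r-1)}$. Since weak and pointwise limits agree, (4.1) follows. □

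**COROLLARY 4.2.** *Let $\Omega\subset\mathbb R^n$ be a polyhedral domain and let $\bar q$ solve (1.2).*

*(a) If $-\infty<a<0<b<\infty$, then $\bar q\in W^{\gamma,\tau}(\Omega)$ whenever $1<\tau<\infty$, $\tau\ge r-1$ and $0<\gamma<1/\tau$.*

*(b) If $Q^{\rm ad}=L^r(\Omega)$ and $r>n$, then $\bar q\in W^{\gamma,r-1}(\Omega)$ for $0<\gamma<\frac2{r(r-1)}$.*

*Proof.* In both cases we may take $p>n$, and Theorem 3.2 applies with $\hat q=0$. Put $Z=-(\bar z+\bar v)/\alpha$ and $Y=T(Z)$. Fix a cell $D$. For $|\xi|\le\frac12$ write $\delta_\xi Y=Y(\cdot+\xi)-Y$ and $D_\xi=D\cap(D-\xi)$. We shall prove

$$\|\delta_\xi Y\|_{L^1(D_\xi)}\le C|\xi|^\sigma\tag{4.2}$$

for every $\sigma\in(0,1)$ in case (a), and for every $\sigma\in(0,2/r)$ in case (b).

This suffices. By (4.1) we have $|\delta_\xi\bar q|^\tau\le C|\delta_\xi Y|$ for $\tau=r-1$, and in case (a) for all larger $\tau$ as well. Hence $\bar q\in W^{\gamma,\tau}(D)$ if $\gamma\tau<\sigma$. As $\gamma\tau<1$, extension by zero preserves this space [8, Corollary 1.4.4.5], and we can sum over the cells.

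To prove (4.2), consider a Whitney ball with $R_i\ge|\xi|$. If it is centered on a face, extend $Z$ oddly from the half ball meeting $D$. By (3.1) and Lemma 4.1,

$$\Delta Z=m_0+\operatorname{div}m\quad\text{in }8B_i,$$

where $m_0$ and $m$ are measures of total mass at most

$$M_i=C\big(\|\bar u-u^d\|_{L^1(\Omega\cap8B_i)}+\bar\mu(8B_i)\big).$$

Here $\bar\mu$ is pushed forward to $\overline\Omega$. Bounded overlap gives $\sum M_i<\infty$.

Let $N_i$ be the convolution of $m_0+\operatorname{div}m$ with the fundamental solution. The elementary $L^1$ bounds for this kernel, its gradient and their translates give

$$\|N_i\|_{L^1(8B_i)}\le CM_iR_i,\qquad\|\delta_\xi N_i\|_{L^1(B_i)}\le CM_i|\xi|^\sigma.\tag{4.3}$$

The function $H_i=Z-N_i$ is harmonic in $8B_i$. The part of $D_\xi$ not covered by balls with $R_i\ge|\xi|$ lies in $\{d\le C|\xi|\}$.

*Case (b).* Here $Y=Z\in L^{r/(r-1)}(\Omega)$, and $d^{-\sigma}\in L^r(\Omega)$ because $\sigma r<2$. So $d^{-\sigma}Z$ is integrable. Gradient estimates for $H_i$ and (4.3) yield

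$$\|\delta_\xi Z\|_{L^1(B_i\cap D_\xi)}\le C|\xi|^\sigma\Big(M_i+\int_{\Omega\cap8B_i}d^{-\sigma}|Z|\Big).$$

The uncovered part contributes at most $C|\xi|^\sigma\int_\Omega d^{-\sigma}|Z|$. Summation gives (4.2).

*Case (a).* Now $Y$ is bounded, so the uncovered part contributes $O(|\xi|^2)$. On $4B_i$ we have $|H_i|\le CR_i^{-n}\le C|\xi|^{-n}$. The expansion of $H_i$ in harmonic polynomials converges geometrically on $2B_i$. Hence there is a polynomial $\pi_i$ of degree at most $k=\lceil C\log(1/|\xi|)\rceil$ with $|H_i-\pi_i|\le|\xi|$ on $2B_i$.

A line parallel to $\xi$ meets $B_i\cap D_\xi$ in an interval. Split it into at most $k$ intervals $J$ on each of which the polynomial $\delta_\xi\pi_i$ has one sign. Since $T$ is nondecreasing and $1$-Lipschitz, on $J$ we have, with that sign,

$$|\delta_\xi Y|\le\pm\delta_\xi Y+2|\delta_\xi(Z-\pi_i)|.$$

By cancellation, $|\int_J\delta_\xi Y|\le2|\xi|\,\|Y\|_{L^\infty}$. Integrating over the lines and using (4.3), we obtain

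$$\|\delta_\xi Y\|_{L^1(B_i\cap D_\xi)}\le C|\xi|\log(1/|\xi|)\,R_i^{n-1}+CM_i|\xi|^\sigma.$$

Since $\sum R_i^{n-1}\le C\int_\Omega d^{-1}<\infty$, (4.2) follows. □

**REMARK 4.1.** *For smooth domains, [14] and [16, Corollary 4.3] give $\bar q\in W^{\gamma,\tau}(\Omega)$ with $\tau=t'(r-1)$ and $\gamma<(1-n/t)/(r-1)$, where $t>n$. These exponents satisfy $\gamma\tau<1$. So for finite bounds $a<0<b$, Corollary 4.2(a) carries that whole scale over to every polyhedral domain. Without control bounds, Corollary 4.2(b) admits edges, but it does not recover the full scale of [16, Corollary 4.5].*

## REFERENCES

[1] P. Bella, J. Fischer, M. Josien, and C. Raithel, *Regularity theorems for random elliptic operators on domains*, arXiv:2604.01209, 2026.

[2] E. Casas and L. A. Fernández, *Optimal control of semilinear elliptic equations with pointwise constraints on the gradient of the state*, Appl. Math. Optim., 27 (1993), pp. 35–56.

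[3] M. Dauge, *Neumann and mixed problems on curvilinear polyhedra*, Integral Equations Operator Theory, 15 (1992), pp. 227–261.

[4] K. Deckelnick, A. Günther, and M. Hinze, *Finite element approximation of elliptic control problems with constraints on the gradient*, Numer. Math., 111 (2008), pp. 335–350.

[5] R.-T. Dong, *Nodal sets of eigenfunctions on Riemann surfaces*, J. Differential Geom., 36 (1992), pp. 493–506.

[6] N. Edelen and C. Li, *Sharp Neumann eigenvalue estimates and $C^2$ elliptic regularity in non-obtuse polyhedral domains*, arXiv:2608.17194, 2026.

[7] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[8] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[9] P. Grisvard, *Singular behavior of elliptic problems in non Hilbertian Sobolev spaces*, J. Math. Pures Appl., 74 (1995), pp. 3–33.

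[10] D. S. Jerison and C. E. Kenig, *The homogeneous and inhomogeneous Dirichlet problem*, arXiv:2602.19551, 2026.

[11] R. Khandelwal and Z. Li, *On the $W^{2,p}$ solvability for mixed boundary value problems*, arXiv:2609.30090, 2026.

[12] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[13] V. Maz'ya and J. Rossmann, *Elliptic Equations in Polyhedral Domains*, American Mathematical Society, Providence, RI, 2010.

[14] C. Ortner and W. Wollner, *A priori error estimates for optimal control problems with pointwise constraints on the gradient of the state*, Numer. Math., 118 (2011), pp. 587–600.

[15] W. Wollner, *A priori error estimates for optimal control problems with constraints on the gradient of the state on nonsmooth polygonal domains*, Preprint 2012-02, Hamburger Beiträge zur Angewandten Mathematik, 2012.

[16] W. Wollner, *Optimal control of elliptic equations with pointwise constraints on the gradient of the state in nonsmooth polygonal domains*, Preprint 2011-11, Hamburger Beiträge zur Angewandten Mathematik, revised April 2012.
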